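# Systems of Variational Inequalities with Mappings of Asymptotically Nonexpansive Type: A Sharp Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a viscosity implicit iteration for a general system of variational inequalities whose forward steps are averaged mappings. The space is uniformly convex with a uniformly Gâteaux differentiable norm. The constraints are the fixed points of continuous pseudocontractions converging pointwise to a continuous mapping with the same common fixed points, and those of a mapping $T$ of asymptotically nonexpansive type with a continuous iterate. Assuming that the problem is consistent, we bound the asymptotic distance from the iterates to the solution, with no condition on how fast the asymptotic constants of $T$ decay. The bound holds if each step averages a growing number of powers of $T$. If $T$ is uniformly continuous on bounded sets, two powers suffice, and one suffices under a regularity condition that is necessary for convergence. A construction in Hilbert space shows that the bound is attained. The strong convergence theorem of Ceng and Yuan is a special case.

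**Keywords:** viscosity implicit iteration; system of variational inequalities; pseudocontraction; asymptotically nonexpansive type; error bound; Banach space

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$. The normalized duality mapping $j:E\to E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. For $T:C\to C$, we write $\mathrm{Fix}(T)$ for the set of fixed points and put

$$c_n(x)=\sup_{y\in C}\big(\|T^nx-T^ny\|-\|x-y\|\big)\in[0,\infty],\qquad c_n=\sup_{x\in C}c_n(x).$$

Following Kirk [1], $T$ is of *asymptotically nonexpansive type* if $c_n(x)\to0$ for each $x\in C$. It is *asymptotically nonexpansive in the intermediate sense* [2] if it is continuous and $c_n\to0$. On bounded sets, both classes contain the asymptotically nonexpansive mappings of Goebel and Kirk [3].

A mapping $S:C\to C$ is a *pseudocontraction* if $\langle Sx-Sy,j(x-y)\rangle\le\|x-y\|^2$ for all $x,y\in C$. This implies

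$$\|x-y\|\le\|x-y+(I-S)x-(I-S)y\|.\tag{1}$$

Given $B_1,B_2:C\to E$ and $\mu_1,\mu_2>0$, the general system of variational inequalities (GSVI) asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle\mu_1B_1y^*+x^*-y^*,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle\mu_2B_2x^*+y^*-x^*,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{2}$$

Its reformulation as a fixed-point problem in Hilbert spaces is due to Ceng, Wang and Yao [4].

Ceng and Yuan [5, Theorem 1] solved (2) over the common fixed points of uniformly Lipschitzian pseudocontractions $S_n$ and a uniformly continuous mapping $T$ that is asymptotically nonexpansive in the intermediate sense. Their space is uniformly convex and 2-uniformly smooth, and $j$ is weakly sequentially continuous. With parameters $\alpha_n,\beta_n$ and auxiliary iterates $y_n$, they require the convergence of five series:

$$\sum c_n,\quad\sum|\alpha_n-\alpha_{n-1}|,\quad\sum|\beta_n-\beta_{n-1}|,\quad\sum\sup_{x\in D}\|S_nx-S_{n-1}x\|,\quad\sum\|T^{n+1}y_n-T^ny_n\|,$$

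where $D\subset C$ is any bounded set. Closely related results are those of Cai, Shehu and Iyiola [6,7].

Several of these restrictions have been relaxed for smaller classes of mappings. For nonexpansive mappings, Imnang [8] avoided the weak continuity of $j$. Aoyama and Toyoda [9] needed only $\alpha_n\to0$ and $\sum\alpha_n=\infty$ for strongly nonexpansive sequences. For one Lipschitzian asymptotically nonexpansive mapping, Shioji and Takahashi [10] used Cesàro means of the powers in uniformly convex spaces with a uniformly Gâteaux differentiable norm, under a condition linking the Lipschitz constants to $\alpha_n$. The papers [11,12] allow spaces with uniform normal structure, but assume that residuals of the iterates tend to zero.

In this paper, we work in uniformly convex spaces with a uniformly Gâteaux differentiable norm, which include all $L_p$ with $1<p<\infty$. We improve [5, Theorem 1] in three ways.

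1. The mapping $T$ need only be of asymptotically nonexpansive type, with a continuous iterate. For this class the demiclosedness principle used in [5] is false (Example 2). The $S_n$ need only be continuous and converge pointwise to a continuous limit with the same common fixed points.
2. None of the five series has to converge. For uniformly continuous $T$, the last condition becomes $\|T^{n+1}y_n-T^ny_n\|\to0$, which is necessary for convergence. It disappears if $T^ny_n$ is replaced by $\frac12(T^ny_n+T^{n+1}y_n)$.
3. We obtain an error bound that holds for any decay of $c_n(x)$ and involves these constants only at the solution (Theorem 1). The bound is attained in Hilbert space for all step sizes in $(0,1)$ with $\alpha_n\to0$, $\sum\alpha_n=\infty$, and every nonincreasing null majorant of the constants (Theorem 2).

To our knowledge, neither a convergence theorem for (2) with this class of mappings nor such a bound has appeared before. We use several known ideas: averaging of powers [10], strong nonexpansivity [13], the use of descent terms in place of variation conditions [9,14], and the Banach limit method [15,16], applied to asymptotically nonexpansive mappings in [17].

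## 2. Preliminaries

From now on, $E$ is uniformly convex, with modulus of convexity $\delta_E$, and its norm is uniformly Gâteaux differentiable. Hence $E$ is reflexive and strictly convex, and $j$ is norm-to-weak* uniformly continuous on bounded sets. We fix a Banach limit $\mathrm{LIM}$.

A retraction $\Pi$ of $E$ onto a set $D$ is *sunny* if $\Pi(\Pi x+t(x-\Pi x))=\Pi x$ for all $x\in E$ and $t\ge0$.

**Proposition 1** (see [18]). *Let $\Pi$ be a sunny nonexpansive retraction of $E$ onto $D$. Then $\|\Pi x-\Pi y\|^2\le\langle x-y,j(\Pi x-\Pi y)\rangle$ for all $x,y\in E$. Moreover, $\Pi x$ is the unique $q\in D$ such that $\langle x-q,j(y-q)\rangle\le0$ for all $y\in D$.*

We assume throughout that there is a sunny nonexpansive retraction $\Pi_C$ of $E$ onto $C$, and we put

$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2).$$

By Proposition 1, $(x^*,y^*)$ solves (2) if and only if $Gx^*=x^*$ and $y^*=\Pi_C(I-\mu_2B_2)x^*$.

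**Proposition 2** (see [19]). *If $S:C\to C$ is a continuous pseudocontraction, $x\in C$ and $\beta\in(0,1]$, then exactly one $u\in C$ satisfies $u=\beta x+(1-\beta)Su$.*

**Proposition 3** (see [15,16] and [9, Lemma 2.3]). *Let $W:E\to E$ be nonexpansive with $\mathrm{Fix}(W)\ne\emptyset$. Then there is a sunny nonexpansive retraction $Q$ of $E$ onto $\mathrm{Fix}(W)$. For each $u\in E$, the solution of $z_t=tu+(1-t)Wz_t$ converges strongly to $Qu$ as $t\downarrow0$.*

The first lemma collects standard consequences of uniform convexity; compare [13].

**Lemma 1.**

(i) *For all $M,\varepsilon>0$ there is $K>0$ such that*
$$\|a-b\|\le\varepsilon+K\Big(r-\Big\|\frac{a+b}2\Big\|\Big)\quad\text{whenever }\|a\|,\|b\|\le r\le M.$$

(ii) *Let $\{a_n\},\{b_n\}$ be bounded with $\|a_n\|-\|b_n\|\to0$. Suppose either that $\|b_n\|^2\le\langle a_n,j(b_n)\rangle$ for all $n$, or that $b_n=(1-t)a_n+ta_n'$ for all $n$, with $\|a_n'\|\le\|a_n\|$ and a fixed $t\in(0,1)$. Then $a_n-b_n\to0$.*

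**Proof.** (i) We may assume $\|a-b\|>\varepsilon$. Then $r>\varepsilon/2$, so the bracket is at least $\frac\varepsilon2\delta_E(\varepsilon/M)$. Take $K=4M/(\varepsilon\delta_E(\varepsilon/M))$.

(ii) In the first case, $\|b_n\|\le\|(a_n+b_n)/2\|$ and $\|b_n\|\le\|a_n\|$, so (i) applies with $r=\|a_n\|$. In the second case, $h_n(s)=\|a_n\|-\|(1-s)a_n+sa_n'\|$ is concave and nonnegative on $[0,1]$. Thus $2\min\{t,1-t\}h_n(1/2)\le h_n(t)\to0$, and (i) gives $a_n-a_n'\to0$. $\square$

**Lemma 2.** *Let $T:C\to C$ be of asymptotically nonexpansive type, with $\mathrm{Fix}(T)\neq\emptyset$ and $T^N$ continuous for some $N\ge1$. Then there is a nonexpansive $R:C\to C$ such that $\mathrm{Fix}(R)=\mathrm{Fix}(T)$ and*

$$Rz\in\overline{\mathrm{conv}}\{T^kz:k\ge k_0\},\qquad\forall z\in C,\ \forall k_0\ge0.\tag{3}$$

**Proof.** Take $p\in\mathrm{Fix}(T)$. Since $\|T^kz-p\|\le\|z-p\|+c_k(p)$, all orbits are bounded. By reflexivity, we may define $Rz$ by

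$$\langle Rz,\varphi\rangle=\mathrm{LIM}_k\langle T^kz,\varphi\rangle,\qquad\varphi\in E^*.$$

The separation theorem gives (3). Also $\|Rz-Rz'\|\le\limsup_k\|T^kz-T^kz'\|\le\|z-z'\|$, and clearly $\mathrm{Fix}(T)\subset\mathrm{Fix}(R)$.

Conversely, let $Rz=z$. Put $a=z-p$ and $a_k=T^kz-p$. Testing with a norming functional of $a$ gives $\mathrm{LIM}_k\|(a_k+a)/2\|\ge\|a\|$. Lemma 1(i), applied for large $k$ with $r=\|a\|+c_k(p)$, now yields $\mathrm{LIM}_k\|T^kz-z\|=0$.

By shift invariance, $\mathrm{LIM}_k(\|T^kz-z\|+\|T^{k+N}z-z\|)=0$. So $T^kz\to z$ and $T^{k+N}z\to z$ along a common subsequence, and hence $T^Nz=z$. The orbit of $z$ is therefore periodic, and

$$0=\mathrm{LIM}_k\|T^kz-z\|=\frac1N\sum_{k=1}^N\|T^kz-z\|.$$

Thus $Tz=z$. $\square$

The next lemma is a form of the argument of [15,16] that does not require $\xi_k-W\xi_k\to0$.

**Lemma 3.** *Let $W$ and $Q$ be as in Proposition 3. Let $\{\xi_k\}$ be bounded and put $\phi(z)=\mathrm{LIM}_k\|\xi_k-z\|^2$. If $\phi(Wz)\le\phi(z)$ for all $z\in E$, then*

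$$\mathrm{LIM}_k\langle u-Qu,j(\xi_k-Qu)\rangle\le0,\qquad\forall u\in E.$$

**Proof.** We have $\xi_k-Wz_t=\xi_k-z_t+\frac t{1-t}(u-z_t)$. The inequality $\|x+y\|^2\ge\|x\|^2+2\langle y,j(x)\rangle$ gives

$$0\ge\phi(Wz_t)-\phi(z_t)\ge\frac{2t}{1-t}\,\mathrm{LIM}_k\langle u-z_t,j(\xi_k-z_t)\rangle.$$

As $t\downarrow0$, the last pairing converges to $\langle u-Qu,j(\xi_k-Qu)\rangle$ uniformly in $k$, by Proposition 3 and the uniform continuity property of $j$. $\square$

## 3. Main Results

In this section, we prove the error bound and then show that it is attained. The data satisfy the following hypotheses.

- **(H1)** For $i=1,2$, the mapping $I-\nu_iB_i$ is nonexpansive for some $\nu_i>\mu_i$.
- **(H2)** $f:C\to E$ is $\gamma$-Lipschitzian. For $F:C\to E$, the mapping $I-t_0F$ is $(1-t_0\eta)$-Lipschitzian for some $t_0>0$ and $\eta\in(\gamma,1/t_0]$. We put $\tau=\eta-\gamma$.
- **(H3)** The $S_n:C\to C$ are continuous pseudocontractions that converge pointwise to a continuous mapping $S$ with $\mathrm{Fix}(S)=\bigcap_n\mathrm{Fix}(S_n)$.
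- **(H4)** $T:C\to C$ is of asymptotically nonexpansive type, and $T^N$ is continuous for some $N\ge1$.

**Theorem 1.** *Let $C$ be a closed convex sunny nonexpansive retract of a uniformly convex Banach space $E$ with a uniformly Gâteaux differentiable norm. Assume (H1)–(H4) and*

$$\Omega:=\bigcap_{n=0}^\infty\mathrm{Fix}(S_n)\cap\mathrm{Fix}(G)\cap\mathrm{Fix}(T)\ne\emptyset.$$

*Let $m_n,l_n\ge0$ be integers with $m_n\to\infty$. Starting from $x_0\in C$, define*

$$\begin{cases}u_n=\beta_nx_n+(1-\beta_n)S_nu_n,\\ z_n=\Pi_C(u_n-\mu_2B_2u_n),\\ y_n=\Pi_C(z_n-\mu_1B_1z_n),\\ w_n=\dfrac1{l_n+1}\displaystyle\sum_{i=0}^{l_n}T^{m_n+i}y_n,\\ x_{n+1}=\Pi_C[w_n-\alpha_nFw_n+\alpha_nf(x_n)],\end{cases}\tag{4}$$

*where*

(i) *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\beta_n\in(0,1]$ and $\limsup\beta_n<1$.*

*Suppose that one of the following holds:*

(A) *$l_n\to\infty$;*

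(B) *$T$ is uniformly continuous on bounded sets and $l_n\ge1$ for all $n$;*

(C) *$T$ is uniformly continuous on bounded sets, $l_n=0$ for all $n$, and*
$$\|T^{m_n+1}y_n-T^{m_n}y_n\|\to0.\tag{5}$$

*Then the following statements are true.*

(a) *Exactly one $x^*\in\Omega$ satisfies $\langle f(x^*)-Fx^*,j(x-x^*)\rangle\le0$ for all $x\in\Omega$. The pair $(x^*,\Pi_C(I-\mu_2B_2)x^*)$ solves (2).*

(b) *Put $\bar c_n=\frac1{l_n+1}\sum_{i=0}^{l_n}c_{m_n+i}(x^*)$. Choose $n_0$ so that $\bar c_n<\infty$ and $\tau\alpha_n\le1$ for $n\ge n_0$, and let*
$$\Lambda_{n_0}=0,\qquad\Lambda_{n+1}=(1-\tau\alpha_n)\Lambda_n+\bar c_n.$$
*Then, for every $\delta>0$,*
$$\|x_n-x^*\|\le(1+\delta)\Lambda_n+\delta\quad\text{for all sufficiently large }n.\tag{6}$$

(c) *If $\Lambda_n\to0$, then $x_n\to x^*$. This is the case whenever $\bar c_n$ is eventually bounded by the sum of an $o(\alpha_n)$ sequence and a summable sequence.*

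*Conversely, $x_n\to x^*$ implies (5), whether or not (A), (B) or (C) is assumed.*

**Proof.** The sequence $\{u_n\}$ is well defined by Proposition 2. For $0\le t\le t_0$, the mapping $I-tF$ is a convex combination of $I$ and $I-t_0F$, and so it is $(1-t\eta)$-Lipschitzian. Likewise,

$$I-\mu_iB_i=(1-\mu_i/\nu_i)I+(\mu_i/\nu_i)(I-\nu_iB_i).\tag{7}$$

In particular, $G$ is nonexpansive. The proof has five steps.

**Step 1.** We claim that (a) holds.

The limit $S$ is a continuous pseudocontraction. By Proposition 2, the equation $Uz=\frac12z+\frac12SUz$ defines $U:C\to C$. We have $\mathrm{Fix}(U)=\mathrm{Fix}(S)$, and $U$ is nonexpansive by (1). With $R$ from Lemma 2, put

$$W=\tfrac13(R+G+U)\Pi_C:E\to C.$$

This mapping is nonexpansive and fixes $\Omega$. If $Wz=z$ and $p\in\Omega$, then $z\in C$, and $z-p$ is the mean of $Rz-p$, $Gz-p$ and $Uz-p$. Each of these has norm at most $\|z-p\|$, so strict convexity forces $Rz=Gz=Uz=z$. Thus $\mathrm{Fix}(W)=\Omega$, as in Bruck [20].

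Let $Q$ be the retraction of Proposition 3. The mapping $Q(I-t_0F+t_0f)$ is a $(1-t_0\tau)$-contraction of $C$ into itself. By Proposition 1, its unique fixed point $x^*$ is the unique solution of the inequality in (a). The assertion about (2) follows from $Gx^*=x^*$.

For the rest of the proof, write

$$p=x^*,\qquad\omega=f(p)-Fp,\qquad s_n=\|x_n-p\|,\qquad\hat c_n=\sup_{k\ge m_n}c_k(p).$$

Then $Q(p+t_0\omega)=p$ and $\bar c_n\le\hat c_n\to0$. Increasing $n_0$ changes $\Lambda_n$ by a null sequence, because $\sum\alpha_n=\infty$. We may therefore assume that $\alpha_n\le t_0$, $\eta\alpha_n\le\frac12$ and $\hat c_n\le1$ for all $n\ge n_0$. Only such $n$ are considered below.

**Step 2.** Put $d_n=s_n+\bar c_n-\|w_n-p\|$. Let $b_n=\langle\omega,j(x_n-p)\rangle/s_n$ if $s_n>0$, and $b_n=0$ otherwise. We claim that $d_n\ge0$ and

$$s_{n+1}\le(1-\tau\alpha_n)s_n+\bar c_n-\tfrac12d_n+\alpha_nb_{n+1}.\tag{8}$$

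Indeed, since $S_n$ is a pseudocontraction fixing $p$,

$$\|u_n-p\|^2\le\beta_n\langle x_n-p,j(u_n-p)\rangle+(1-\beta_n)\|u_n-p\|^2.$$

Hence

$$\|u_n-p\|^2\le\langle x_n-p,j(u_n-p)\rangle.\tag{9}$$

It follows that

$$\|y_n-p\|\le\|u_n-p\|\le s_n,\qquad\|w_n-p\|\le\|y_n-p\|+\bar c_n,\tag{10}$$

and so $d_n\ge0$.

Let $v_n=w_n-\alpha_nFw_n+\alpha_nf(x_n)$. Then

$$\|v_n-p-\alpha_n\omega\|\le(1-\eta\alpha_n)\|w_n-p\|+\gamma\alpha_ns_n\le(1-\tau\alpha_n)s_n+\bar c_n-\tfrac12d_n.$$

Proposition 1 gives $s_{n+1}^2\le\langle v_n-p,j(x_{n+1}-p)\rangle$. If $s_{n+1}>0$, division by $s_{n+1}$ yields (8). If $s_{n+1}=0$, then (8) holds because its right side is nonnegative.

Since $|b_n|\le\|\omega\|$, induction in (8) also gives

$$s_n\le\Lambda_n+M_0,\qquad M_0:=\max\{s_{n_0},\|\omega\|/\tau\}.\tag{11}$$

**Step 3.** Let $\mathcal N$ be an infinite set of indices along which $s_n$ is bounded and $d_n\to0$. We claim that, along $\mathcal N$,

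$$x_n-u_n\to0,\qquad u_n-S_nu_n\to0,\qquad x_n-Gx_n\to0,\tag{12}$$

and that for each $k\ge1$ there are points $\zeta_n\in C$, possibly depending on $k$, with

$$\zeta_n-x_{n+1}\to0,\qquad T^k\zeta_n-x_{n+1}\to0.\tag{13}$$

All limits in this step are taken along $\mathcal N$. By (10), both $s_n-\|u_n-p\|$ and $\|u_n-p\|-\|y_n-p\|$ lie in $[0,d_n]$. Thus (9) and Lemma 1(ii) give $x_n-u_n\to0$. By (ii),

$$u_n-S_nu_n=\frac{\beta_n}{1-\beta_n}(x_n-u_n)\to0.$$

Next, put $q=\Pi_C(I-\mu_2B_2)p$ and consider the five vectors

$$u_n-p,\quad(I-\mu_2B_2)u_n-(I-\mu_2B_2)p,\quad z_n-q,\quad(I-\mu_1B_1)z_n-(I-\mu_1B_1)q,\quad y_n-p.$$

Their norms are nonincreasing in this order, and the total decrease tends to zero. By (7) and Proposition 1, Lemma 1(ii) applies to each consecutive pair. Hence $u_n-y_n\to0$. Since $\|x_n-Gx_n\|\le2\|x_n-u_n\|+\|u_n-y_n\|$, this proves (12).

To prove (13), first note that $\|x_{n+1}-w_n\|\le\alpha_n\|f(x_n)-Fw_n\|\to0$, because $f$ and $F$ are Lipschitzian. The vectors $a_i=T^{m_n+i}y_n-p$, $0\le i\le l_n$, have norm at most $r=s_n+\hat c_n$. Their mean is $a=w_n-p$, so the mean of the numbers $\|(a_i+a)/2\|$ is at least $\|a\|$. Averaging the inequality of Lemma 1(i), we obtain for each $\varepsilon>0$ a constant $K$ with

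$$\sigma_n:=\frac1{l_n+1}\sum_{i=0}^{l_n}\|T^{m_n+i}y_n-w_n\|\le\varepsilon+K(d_n+\hat c_n).$$

Therefore $\sigma_n\to0$. If $l_n\ge k$, then some $i\in\{0,\dots,l_n-k\}$ satisfies

$$\|T^{m_n+i}y_n-w_n\|+\|T^{m_n+i+k}y_n-w_n\|\le\frac{2(l_n+1)}{l_n+1-k}\,\sigma_n\le2(k+1)\sigma_n.$$

The choice $\zeta_n=T^{m_n+i}y_n$ proves (13) for every $k$ in case (A), and for $k=1$ in case (B). In case (C), the choice $\zeta_n=w_n$ proves it for $k=1$. In cases (B) and (C), uniform continuity on bounded sets and induction turn $T\zeta_n-\zeta_n\to0$ into $T^k\zeta_n-\zeta_n\to0$ for every $k$. This proves (13).

**Step 4.** We claim that for all $M,\delta>0$ there is $K>0$ such that, for all sufficiently large $n$,

$$s_n\le M\ \text{ and }\ \delta\le s_{n+1}\le M\quad\Longrightarrow\quad b_{n+1}\le\tau\delta+K(d_n+d_{n+1}).\tag{14}$$

Suppose not. Then there are indices $n_1<n_2<\cdots$ satisfying the premise of (14) and

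$$b_{n_i+1}>\tau\delta+i\,(d_{n_i}+d_{n_i+1}).$$

As $\{b_n\}$ is bounded, Step 3 applies both to $\{n_i\}$ and to $\{n_i+1\}$. Put $\xi_i=x_{n_i+1}$ and $\phi(z)=\mathrm{LIM}_i\|\xi_i-z\|^2$. The function $\phi$ is convex and continuous. We show that none of $G$, $U$, $R$ increases it at a point $z\in C$.

First, (12) along $\{n_i+1\}$ gives $\xi_i-G\xi_i\to0$. Hence $\phi(Gz)\le\phi(z)$.

Second, let $v=Uz$, so that $2v-Sv=z$. By (1) for $S_n$,

$$\|u_n-v\|\le\|u_n-z\|+\|u_n-S_nu_n\|+\|S_nv-Sv\|.$$

Taking $n=n_i+1$ and using (12) and (H3), we get $\phi(Uz)\le\phi(z)$.

Third, (13) along $\{n_i\}$ gives, for each $k$ with $c_k(z)<\infty$,

$$\|\xi_i-T^kz\|\le\|T^k\zeta_{n_i}-T^kz\|+o(1)\le\|\xi_i-z\|+c_k(z)+o(1)\qquad(i\to\infty).$$

Hence $\limsup_k\phi(T^kz)\le\phi(z)$. By (3), it follows that $\phi(Rz)\le\phi(z)$.

Since $\xi_i\in C$, we also have $\phi(\Pi_Cz)\le\phi(z)$ for all $z\in E$. By convexity, $\phi(Wz)\le\phi(z)$ on $E$. Lemma 3 with $u=p+t_0\omega$ yields

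$$\mathrm{LIM}_i\langle\omega,j(\xi_i-p)\rangle\le0.$$

But $\langle\omega,j(\xi_i-p)\rangle=s_{n_i+1}b_{n_i+1}\ge\tau\delta^2$ for all $i$. This contradiction proves (14).

**Step 5.** We claim that (b), (c) and the converse assertion hold.

Fix $\delta>0$ and put

$$A_n=s_n-\tfrac14d_n-(1+\delta)\Lambda_n-\delta,\qquad A_n^+=\max\{A_n,0\}.$$

We show that, for all sufficiently large $n$,

$$A_{n+1}^+\le(1-\tau\alpha_n)A_n^+.\tag{15}$$

If $s_{n+1}<\delta$, then $A_{n+1}\le0$. The same is true if $\delta\Lambda_{n+1}\ge M_0$, by (11). In the remaining case, $\Lambda_n\le2\Lambda_{n+1}<2M_0/\delta$, so the premise of (14) holds with $M=M_0+2M_0/\delta$. Once $K\alpha_n\le\frac14$, (8) and (14) give

$$s_{n+1}-\tfrac14d_{n+1}\le(1-\tau\alpha_n)s_n+\bar c_n-\tfrac14d_n+\tau\alpha_n\delta.$$

Subtracting $(1+\delta)\Lambda_{n+1}+\delta$, we obtain $A_{n+1}\le(1-\tau\alpha_n)A_n$. This proves (15), and so $A_n^+\to0$ by (i).

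Using (8) once more,

$$s_{n+1}\le(1-\tau\alpha_n)\big(s_n-\tfrac14d_n\big)+\bar c_n+\alpha_n\|\omega\|\le A_n^++(1+\delta)\Lambda_{n+1}+\delta+\alpha_n\|\omega\|.$$

As $\delta$ is arbitrary, (6) follows. So does the first assertion of (c).

For the second assertion, suppose that $\bar c_n\le\varepsilon\tau\alpha_n+\lambda_n$ for $n\ge n'$, where $\lambda_n\ge0$ is summable. Then $\limsup\Lambda_n\le\varepsilon+\sum_{n\ge n'}\lambda_n$. Let $n'\to\infty$ and then $\varepsilon\to0$.

Finally, (10) gives $\|T^{m_n+1}y_n-T^{m_n}y_n\|\le2s_n+2\hat c_n$. Hence $x_n\to x^*$ implies (5). $\square$

**Remark 1.** Theorem 1 contains [5, Theorem 1]. Take $m_n=n$ and $l_n=0$, and let $F$ be the operator denoted there by $\theta F$. In the notation of [5], (H1) holds with $\nu_1=\alpha/\kappa^2$ and $\nu_2=\beta/\kappa^2$, and (H2) holds with $t_0=1$ and $\eta=\theta\bar\gamma$. Their assumptions on $S_n$ imply (H3), and $\bar c_n\le c_n$ is summable. Finitely many initial values of $\beta_n$ play no role in the proof.

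We now show that (6) cannot be improved, even for the original one-power scheme in a Hilbert space. Take $C=E$, $B_1=B_2=0$, $S_n=F=I$, $f\equiv u$, $m_n=n$ and $l_n=0$. Then $\tau=1$, and (4) becomes

$$x_{n+1}=\alpha_nu+(1-\alpha_n)T^nx_n.\tag{16}$$

**Theorem 2.** *Let $\alpha_n\in(0,1)$ satisfy (i), and let $\varepsilon_n\ge0$ be nonincreasing with limit zero. Put $\Lambda_0=0$ and $\Lambda_{n+1}=(1-\alpha_n)\Lambda_n+\varepsilon_n$. Then there are $u\in H=\ell_2\oplus\ell_2$ and a uniformly continuous $T:H\to H$, asymptotically nonexpansive in the intermediate sense, with $\mathrm{Fix}(T)=\{0\}$ and $c_n(0)\le\varepsilon_n$ for all $n$, such that the sequence (16) with $x_0=u$ satisfies*

$$\sum_n\|T^{n+1}x_n-T^nx_n\|<\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\|x_n\|=\limsup_{n\to\infty}\Lambda_n.$$

**Proof.** The second component of $H$ will record the step number, so that $T^n$ pushes the first component outward by $\varepsilon_n$ at step $n$.

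**Step 1.** We construct the second component.

Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis of $\ell_2$, and let $L$ be the linear operator with $L\mathbf e_i=\frac12\mathbf e_{i+1}$. Put

$$h_0=\mathbf e_0,\qquad h_{n+1}=\alpha_n\mathbf e_0+(1-\alpha_n)L^nh_n.$$

Then $h_1=h_0$, $\|h_n\|\le1$ and $h_n\to0$. For $n\ge1$, the first and last nonzero coordinates of $L^ih_n$ have indices $i$ and $i+n(n-1)/2$. The vectors $h_n$, $L^nh_n$, $L^{n+1}h_n$ ($n\ge1$) are therefore distinct and nonzero, and they tend to zero.

We can thus surround them by pairwise disjoint closed balls, such that a ball with center $L^ih_n$ misses the closed subspace $L^{i+1}(\ell_2)$. For each center $y$, choose a Lipschitz function $\chi_y:\ell_2\to[0,1]$ that equals $1$ at $y$ and vanishes outside the corresponding ball.

**Step 2.** We define $T$ and check its properties.

Choose integers $1=N_1<N_2<\cdots$ and put $I_k=\{N_k,\dots,N_{k+1}-1\}$. Since $\sum\alpha_n=\infty$, they can be chosen successively so that

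$$\Gamma_k:=\sum_{n\in I_k}\varepsilon_n\prod_{n<i<N_{k+1}}(1-\alpha_i)=\Lambda_{N_{k+1}}-\Lambda_{N_k}\prod_{i\in I_k}(1-\alpha_i)\longrightarrow\limsup_{n\to\infty}\Lambda_n.$$

Define

$$\psi(h)=\sum_{k\ge1}\sum_{n\in I_k}\big(\varepsilon_n\chi_{L^nh_n}(h)+\varepsilon_{n+1}\chi_{L^{n+1}h_n}(h)\big)\mathbf e_k.$$

The supports are disjoint and $\varepsilon_n\to0$. Hence $\psi$ is a uniform limit of Lipschitz mappings, and so it is uniformly continuous. Its coordinates are nonnegative, and $\psi(0)=\psi(h_n)=0$. A ball with center $L^{i'}h_n$ can contain $L^ih$ only if $i'\ge i$. Consequently,

$$\|\psi(L^ih)\|\le\varepsilon_i,\qquad\forall h\in\ell_2,\ \forall i\ge0.$$

Let $D$ be the diagonal operator $D\mathbf e_k=\rho_k\mathbf e_k$, where $\rho_0=\frac12$ and the other $\rho_k\in(0,1)$ are chosen in Step 3. Writing $r_+$ for the coordinatewise positive part, put

$$T(r,h)=\big(D(r-\psi(h))_++\psi(Lh),\ Lh\big).$$

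This mapping is uniformly continuous, and $\mathrm{Fix}(T)=\{0\}$. By induction,

$$T^n(r,h)=\big(D^n(r-\psi(h))_++\psi(L^nh),\ L^nh\big),\qquad n\ge1.$$

Since $\|(r-\psi(h))_+\|\le\|r\|$, we get $c_n(0)\le\varepsilon_n$. Moreover, the uniform distance from $T^n$ to the nonexpansive mapping $(r,h)\mapsto(D^nr_+,L^nh)$ is at most

$$\varepsilon_n+\sup_{k\ge1}\rho_k^n\varepsilon_{N_k},$$

which tends to zero. Hence $c_n\to0$.

**Step 3.** We compute the iterates.

Take $u=(0,\mathbf e_0)$. Then $x_n=(r_n,h_n)$, where $r_0=r_1=0$ and

$$r_{n+1}=(1-\alpha_n)(D^nr_n+\varepsilon_n\mathbf e_k),\qquad n\in I_k.$$

Let $\bar r_n$ solve the same recursion with $D$ replaced by $I$. Coordinatewise, $0\le r_n\le\bar r_n$. For each $k$, the coordinate $\bar r_n^{(k)}$ tends to zero as $n\to\infty$, and so do its Abel means. We may therefore choose $\rho_k$ so close to $1$ that

$$(1-\rho_k)\sum_n\rho_k^n\,\bar r_n^{(k)}\le2^{-k},\qquad\prod_{n\in I_k}\rho_k^n\ge1-2^{-k}.$$

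For $n\in I_k$,

$$T^{n+1}x_n-T^nx_n=\big((D-I)D^nr_n+(\varepsilon_{n+1}-\varepsilon_n)\mathbf e_k,\ (L-I)L^nh_n\big).$$

By the first condition on $\rho_k$, the sum of the norms over $n\ge1$ is at most $\sum_k2^{-k}+\varepsilon_1+\sum_n2^{1-n}<\infty$. By the second condition,

$$\|x_{N_{k+1}}\|\ge r^{(k)}_{N_{k+1}}\ge(1-2^{-k})\min_{n\in I_k}(1-\alpha_n)\,\Gamma_k.$$

Thus $\limsup\|x_n\|\ge\limsup\Lambda_n$. The reverse inequality is Theorem 1(b) in case (C). $\square$

**Remark 2.** For $\alpha_n$ and $\varepsilon_n$ as in Theorem 2, the condition $\Lambda_n\to0$ is thus necessary and sufficient for convergence on all admissible data with $\tau=1$, $m_n=n$, $l_n=0$ and $c_n(x^*)\le\varepsilon_n$. In particular, take $\alpha_n=1/(n+2)$ and $\varepsilon_n=\varepsilon\alpha_n$ with any $\varepsilon>0$. Then $\limsup\|x_n-x^*\|=\varepsilon$, although every hypothesis of [5, Theorem 1] other than $\sum c_n<\infty$ holds. So $o(\alpha_n)$ cannot be replaced by $O(\alpha_n)$ in Theorem 1(c).

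We close this section with two examples. The first shows that (5) cannot be omitted when $l_n=0$.

**Example 1.** In the plane $\mathbb C$, let $Tx=\zeta x$ with $\zeta=e^{2\pi i/3}$. In (16), take $u=x_0=1$ and $\alpha_n=1/(n+2)$. Then $X_n=(n+1)x_n$ satisfies $X_{n+1}=1+\zeta^nX_n$, so $X_{3k+3}=X_{3k}+2+\zeta^2$. Hence $x_{3k}\to(2+\zeta^2)/3\ne0$, although $c_n=0$ and $\mathrm{Fix}(T)=\{0\}$. With $l_n=1$, Theorem 1 gives $x_n\to0$.

The second example shows that the weak cluster point argument of [5] is unavailable under (H4).

**Example 2.** Let $C=E=L_p(0,1)$ with $1<p<\infty$ and $p\ne2$. Let $g$ be 1-periodic, equal to $a>0$ on $[0,\frac13)$ and to $-b<0$ on $[\frac13,1)$, where $a^{p-1}=2b^{p-1}$ and $\|g\|=1$. For $n\ge1$, put

$$g_n(t)=g(3^nt),\qquad\varphi_n=j(g_n)=|g_n|^{p-2}g_n.$$

Each $\varphi_n$ has mean zero, and the $g_n$ are independent. Hence $\varphi_n(g_n)=1$ and $\varphi_m(g_n)=0$ for $m\ne n$. Also $\varphi_n\rightharpoonup0$, whereas $g_n\rightharpoonup(a-2b)/3\ne0$. Define

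$$\lambda_n(y)=\Big(\varphi_n(y)-\frac1n-\|y-\varphi_n(y)g_n\|\Big)_+,\qquad Ty=\sum_{n\ge1}\lambda_n(y)g_n.$$

If $\lambda_n(y)>0$ and $m\ne n$, then $\varphi_m(y)\le\|y-\varphi_n(y)g_n\|<\varphi_n(y)$. So at most one term of the sum is nonzero. Each $\lambda_n$ is 3-Lipschitzian, and therefore $T$ is 6-Lipschitzian.

Since $T(tg_n)=(t-1/n)_+g_n$ for $t\ge0$, every orbit reaches $0$ in finitely many steps. In particular, $\mathrm{Fix}(T)=\{0\}$. If $k\ge1$ and $T^ky\ne0$, then for some $n$ and all $z$,

$$\|T^ky\|\le\varphi_n(y)-\frac kn\le\|y-z\|+\varphi_n(z)-\frac kn.$$

Once $T^kz=0$, this gives $c_k(z)\le\sup_n(\varphi_n(z)-k/n)_+$, which tends to zero as $k\to\infty$. It also gives $c_k(0)=0$ for all $k$. Thus $T$ satisfies (H4), and $\Lambda_n=0$ in Theorem 1.

However, $\|g_n-Tg_n\|=1/n\to0$, and the weak limit of $g_n$ is not a fixed point. So $I-T$ is not demiclosed at zero. Nor is $T$ asymptotically nonexpansive in the intermediate sense. Indeed, $T(\frac12g_n+\frac12g_{n+1})=0$, and comparison with $g_n$ for large $n$ gives $c_k\ge1-\frac12\|g_1-g_2\|>0$ for every $k\ge1$.

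## 4. Applications

We first apply Theorem 1 to strict pseudocontractions. Suppose that $E$ is $q$-uniformly smooth, where $1<q\le2$, and put $j_q(x)=\|x\|^{q-2}j(x)$ with $j_q(0)=0$. By Xu [21], there is $\kappa_q>0$ such that

$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+\kappa_q\|y\|^q.\tag{17}$$

This covers $L_p$, $1<p<\infty$, with $q=\min\{p,2\}$. A mapping $V:C\to C$ is *$\lambda$-strictly pseudocontractive*, where $\lambda>0$, if $B=I-V$ satisfies

$$\langle Bx-By,j_q(x-y)\rangle\ge\lambda\|Bx-By\|^q,\qquad\forall x,y\in C.$$

**Theorem 3.** *Let $C$ be a closed convex sunny nonexpansive retract of a uniformly convex and $q$-uniformly smooth space. For $i=1,2$, let $V_i:C\to C$ be $\lambda_i$-strictly pseudocontractive, let $B_i=I-V_i$, and let*

$$0<\mu_i<\min\{1,(q\lambda_i/\kappa_q)^{1/(q-1)}\}.$$

*Let $T:C\to C$ be uniformly continuous and asymptotically nonexpansive in the intermediate sense. Assume (H2), (H3), (i), (ii) and $\Omega\ne\emptyset$. If $\sum c_n<\infty$ or $c_n+c_{n+1}=o(\alpha_n)$, then the sequence generated by*

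$$\begin{cases}u_n=\beta_nx_n+(1-\beta_n)S_nu_n,\\ z_n=(1-\mu_2)u_n+\mu_2V_2u_n,\\ y_n=(1-\mu_1)z_n+\mu_1V_1z_n,\\ x_{n+1}=\Pi_C\big[(I-\alpha_nF)\big(\tfrac12T^ny_n+\tfrac12T^{n+1}y_n\big)+\alpha_nf(x_n)\big]\end{cases}$$

*converges strongly to the point $x^*$ of Theorem 1(a).*

**Proof.** By (17), $I-\nu_iB_i$ is nonexpansive for $\nu_i=(q\lambda_i/\kappa_q)^{1/(q-1)}$, so (H1) holds. Since $\mu_i<1$, the mapping $I-\mu_iB_i$ sends $C$ into $C$. The scheme is therefore (4) with $m_n=n$ and $l_n=1$, and Theorem 1(c) applies in case (B). $\square$

Next, recall from Kirk and Xu [22] that $T:C\to C$ is *pointwise asymptotically nonexpansive* if

$$\|T^nx-T^ny\|\le k_n(x)\|x-y\|,\qquad\forall x,y\in C,\ \forall n\ge1,$$

where $1\le k_n(x)\to1$ for each $x$. Constant functions $k_n$ give the class of [3].

**Theorem 4.** *Let $C$ be a bounded closed convex sunny nonexpansive retract of a uniformly convex space with a uniformly Gâteaux differentiable norm. Let $T:C\to C$ be pointwise asymptotically nonexpansive. Assume (H1)–(H3), (i), (ii) and $\Omega\ne\emptyset$, and let $x^*$ be as in Theorem 1(a). If*

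$$\sum_{i=n}^{2n}\big(k_i(x^*)-1\big)=o(n\alpha_n),$$

*then the sequence (4) with $m_n=l_n=n$ converges strongly to $x^*$.*

**Proof.** The mapping $T$ is continuous, and $c_n(x)\le(k_n(x)-1)\operatorname{diam}(C)$. Hence (H4) holds and $\bar c_n=o(\alpha_n)$. Theorem 1(c) applies in case (A). $\square$

## 5. Conclusions

In uniformly convex spaces with a uniformly Gâteaux differentiable norm, and under the hypotheses of Theorem 1, the error of the viscosity implicit iteration is asymptotically bounded by a scalar recursion. This recursion involves only the step sizes and the asymptotic constants of $T$ at the solution. It yields the theorem of Ceng and Yuan without weak continuity of the duality mapping and without any of its summability conditions as separate requirements, for a class of mappings in which demiclosedness can fail.

For the one-power scheme, the regularity condition (5) is necessary and the bound is attained. The sharpness concerns the constants $c_n(x^*)$. We do not claim that the convergence condition is optimal when it is expressed through the larger uniform constants $c_n$.
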